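# A level bundle variant for oracles that are seldom accurate

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiwiel and Lemaréchal gave a bundle method for convex problems with a known Slater point and an oracle returning valid cuts of unknown accuracy. Its final accuracy is set by the errors made at descent steps, so a single bad answer can spoil it. We give a level variant whose certified lower bound is governed by the *smallest* errors instead. Suppose the domain is bounded and a positive lower bound on the Slater slack is known. If any $G$ of the first $N$ answers have error at most $\eta$, the lower bound is within $\mu^*\eta+O\big(N^{-1/2}(N/G)^{1/\sqrt2}\big)$ of the optimal value, $\mu^*$ being a Lagrange multiplier. This holds for all $\eta$ and $G$ at once, whatever the other errors are. In high dimension, no deterministic method has such a guarantee with an exponent below $1/\sqrt2$. In column generation, the estimate carries over to the recovered primal solution. A staged version gives asymptotic results without a bounded domain, a known slack or bounded errors.

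**Keywords** Nondifferentiable optimization · Level bundle methods · Inexact oracles · Oracle complexity · Column generation

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

This paper deals with the problem

$$f^*:=\inf f(u),\quad u\in C,\quad h(u)\le 0, \tag{1.1}$$

where $C\subset\mathbb R^m$ is closed and convex, and $f,h:\mathbb R^m\to\mathbb R$ are convex. The data $C$ and $f$ are explicit, whereas $h$ is accessible only through an oracle. We are given a *Slater point*

$$u^0\in C,\quad h(u^0)<0, \tag{1.2}$$

and we set $f^0:=f(u^0)$. We assume throughout that $u^0$ does not minimize $f$ over $C$, since it would otherwise solve (1.1). When $f^*$ is finite, (1.2) provides a multiplier $\mu^*\ge0$ such that

$$f(u)+\mu^*h(u)\ge f^*\quad\text{for all }u\in C. \tag{1.3}$$

Points are written as rows and slopes as columns. At its $k$th call, made at $u^k\in C$, the oracle returns $(h^k,a^k)\in\mathbb R\times\mathbb R^m$ satisfying

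$$\bar h^k(u):=h^k+(u-u^k)a^k\le h(u)\quad\text{for all }u\in\mathbb R^m. \tag{1.4}$$

The *error* $\eta^k:=h(u^k)-h^k\ge0$ is unknown. It may depend in any way on $u^k$ and on the earlier calls.

This is the setting of Kiwiel and Lemaréchal [13]. Their main result [13, Theorem 5.8] concerns an infinite run of a proximal bundle method, with bounded errors. It states that the stability centers $\hat u^k$ satisfy

$$\lim f(\hat u^k)\le f^*\quad\text{and}\quad\limsup h(\hat u^k)\le\check\eta^\infty .$$

Here $\check\eta^\infty$ is the upper limit of the error attached to the current center, which is a convex combination of the errors at the last descent step and at $u^0$. If $f^*$ is finite, an optimality certificate with bounded multipliers is obtained along a subsequence. In column generation, the corresponding primal solutions are asymptotically $\mu^*\check\eta^\infty$-optimal [13, Theorem 6.2]. No rate is given, and $\check\eta^\infty$ may be the largest error ever committed.

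We show that a small proportion of accurate answers is enough, even though the method cannot tell which ones they are. For the rates, we fix a radius $R>0$ and assume that we know a number $s$ with

$$0<s\le -h(u^0). \tag{1.5}$$

For $\eta\ge 0$, put

$$C_R:=\{u\in C:|u-u^0|\le R\},\qquad f_R(\eta):=\min\{f(u):u\in C_R,\ h(u)\le\eta\}.$$

By (1.3), $f_R(\eta)\ge f^*-\mu^*\eta$. Also $f_R(0)=f^*$ as soon as $C_R$ contains a solution of (1.1). Our results are the following.

- **Rate** (Theorem 5.5). Under (1.5), the method produces after $N$ calls a number $L_N$ such that
$$f_R(\eta)-O\Big(\frac1{\sqrt N}\Big(\frac NG\Big)^{1/\sqrt2}\Big)\le L_N\le f_R(0) \tag{1.6}$$
whenever $G$ of these calls have error at most $\eta$. The method stores two linearizations, and is told neither $\eta$, $G$, $N$ nor a Lipschitz constant. The remainder in (1.6) tends to zero already for $G\ge N^{0.3}$. If all linearizations are kept, then moreover $\lim L_N\ge f_R(\liminf\eta^k)$.
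- **Optimality** (Theorem 7.1). For deterministic methods in high dimension which certify a lower bound and satisfy (1.6) for all $\eta$ and $G$, the exponent $1/\sqrt2$ cannot be decreased.
- **General case** (Theorems 5.7 and 6.1). Under the assumptions of [13], and without bounded errors, a staged version yields asymptotic conclusions of the same form for its whole output sequence. In the primal accuracy, $\check\eta^\infty$ is replaced by a quantile of the errors of vanishing order, assumed finite.

The quantile estimates apply to the lower bound and to the primal solution. For a single approximate solution of (1.1) we prove less. Its objective excess is $O(N^{-1/2})$, and its constraint violation is at most the *mean* error.

Section 2 presents the ingredients of the method and relates them to earlier work, and Sect. 3 recalls the link with column generation. The algorithm is stated in Sect. 4 and analyzed in Sect. 5. Primal consequences are drawn in Sect. 6, and Sect. 7 contains the lower complexity bound.

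## 2 Main ideas

We describe one iteration, omitting its index where possible. The following *multiplier rule* [19, Corollary 28.2.1] will be used repeatedly. Consider the minimization of a finite convex function over a convex set, under finitely many inequality constraints given by finite convex functions. Suppose the optimal value is finite and some point of the set satisfies all the constraints strictly. Then, for suitable nonnegative multipliers, the infimum of the Lagrangian over the set equals the optimal value.

### 2.1 Working from below

A positive $h^k$ proves that $u^k$ is infeasible, but a nonpositive $h^k$ proves nothing. A method which lowers an upper bound on such evidence can be misled for good (Example 3.2). For this reason, no upper bound will influence our trial points.

The method holds a finite *bundle* $\{\ell_j\}_{j\in J}$ of convex combinations of the linearizations (1.4). The *model* is $\check h:=\max_{j\in J}\ell_j\le h$, with $\check h\equiv-\infty$ if $J$ is empty. The method also holds a lower bound $L=f^0-W$ on $f_R(0)$ and a *step* $\delta\in\{1,\frac12,\frac14,\dots\}$. It tries to prove the better bound

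$$f_{\rm lev}:=f^0-e^{-\delta}W.$$

This is achieved if

$$f(u)\ge f_{\rm lev}\quad\text{for all }u\in C_R\text{ with }\check h(u)\le0. \tag{2.1}$$

Otherwise the trial point $u^k$ is the solution of

$$\min|u-u^0|^2,\quad u\in C,\quad f(u)\le f_{\rm lev},\quad \ell_j(u)\le0,\ j\in J. \tag{2.2}$$

It lies in $C_R$, because a point violating (2.1) is feasible in (2.2). After the oracle call we use the interpolation of [13, (2.1)]:

$$\rho_k:=\frac{\max\{h^k,0\}}{s},\qquad \check u^k:=u^0+\frac{u^k-u^0}{1+\rho_k}\in C_R. \tag{2.3}$$

**Lemma 2.1** *Under (1.5), $h(\check u^k)\le\eta^k$ and $f(\check u^k)\le f^0-e^{-\delta-\rho_k}W$.*

*Proof* Let $\beta:=1/(1+\rho_k)$, so that $1-\beta=\beta\rho_k$ and $\beta\ge e^{-\rho_k}$. Convexity gives
$$h(\check u^k)\le\beta(s\rho_k+\eta^k)-(1-\beta)s=\beta\eta^k,\qquad f(\check u^k)\le f^0-\beta e^{-\delta}W. \qquad\square$$

Level methods are due to Lemaréchal, Nemirovskii and Nesterov [14]; for restricted memory and the projection of a fixed center, see [2, 11]. Approaching $f^*$ from below is also the principle of the root-finding methods in [1, 6]. With an *exact* oracle, the order $N^{-1/2}$ is the best dimension-free one [16], and it is attained for constrained problems in [3, 6, 14, 17], among others. We borrow from Renegar [17] the measure of accuracy relative to $f^0-f^*$. Faster rates under smoothness or growth assumptions, again for exact oracles, are obtained in [6, 15].

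### 2.2 Coping with the noise: time-outs

Since the oracle cannot convince us that a level is too high, each level receives a budget of calls. If (2.1) is reached within the budget, $L$ is raised to $f_{\rm lev}$ and $\delta$ is doubled. Otherwise $\delta$ is halved. No conclusion is drawn in the latter case, and the abandoned level may be passed later.

At iteration $k$ the budget is $k^\theta(K/\delta)^q$, where $K$ is an observed scale factor and

$$q:=\sqrt2,\qquad \theta:=1-\frac1{\sqrt2}<0.293 .$$

We record the identities

$$2\theta=2-q,\qquad q\theta=q-1=\frac1{1+q},\qquad 1-\theta=\frac1q. \tag{2.4}$$

Here is the informal reason for this choice. Take $K=1$ and a budget $N(\delta\sqrt N)^{-q}$ with $q$ still free, and count the points $\check u^k$ lying more than $\varepsilon$ above the final lower bound. Large steps contribute about $N(\varepsilon\sqrt N)^{-q}$ of them. Each use of a small step $\delta$ contributes about $\varepsilon^{-2}$. The number of relevant uses is limited both by $\varepsilon/\delta$ and by $(\delta\sqrt N)^q$, so the worst $\delta$ contributes $N(\varepsilon\sqrt N)^{-(2+q)/(1+q)}$. The two exponents agree when $q^2=2$.

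In the analyses of inexact bundle methods known to us [5, 12, 13, 20], the final accuracy depends on a bound for all errors, or on the errors at points selected by the method. The oracles of [4] may be rough most of the time, but must be accurate on demand. Bounds involving averages of the errors are familiar for gradient schemes [7]. Adversarial subgradients are treated in [9, 21]. There the answers need not be valid cuts, and the guarantees degrade with the total amount of corruption. Our search on the level resembles binary search with one-sided lies [18].

### 2.3 Managing the model

Suppose that $v$ violates (2.1). Moving $v$ slightly towards $u^0$ gives a point satisfying all the inequalities of (2.2) strictly. Hence (2.2) has multipliers $\pi\ge0$ and $\lambda_j\ge0$, $j\in J$. We require that

$$\text{the new bundle contains }\bar h^k,\text{ and either all }\ell_j\text{ with }\lambda_j>0\text{ or their aggregate }\frac{\sum_j\lambda_j\ell_j}{\sum_j\lambda_j}. \tag{2.5}$$

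Two linearizations are therefore enough. The next property is standard in level methods [2, 11].

**Lemma 2.2** *Let $\check h^+$ be the new model. If $u\in C$, $f(u)\le f_{\rm lev}$ and $\check h^+(u)\le0$, then*
$$|u-u^0|^2\ge|u^k-u^0|^2+|u-u^k|^2 .$$

*Proof* The Lagrangian $\mathcal L:=|\cdot-u^0|^2+\pi(f-f_{\rm lev})+\sum_j\lambda_j\ell_j$ attains its minimum $|u^k-u^0|^2$ over $C$ at $u^k$. By strong convexity, $\mathcal L(u)\ge|u^k-u^0|^2+|u-u^k|^2$. By (2.5), $\sum_j\lambda_j\ell_j(u)\le0$, so that $\mathcal L(u)\le|u-u^0|^2$. □

### 2.4 Certificates

A lower bound proved on $C_R$ yields an inequality valid on the whole of $C$.

**Lemma 2.3** *Suppose $f(u)\ge L$ for all $u\in C_R$ with $\check h(u)\le0$. Then there are $\lambda_j\ge0$, $j\in J$, with sum $\mu$, and a vector $\hat g$, such that for all $u\in C$*

$$f(u)+\mu h(u)\ \ge\ f(u)+\sum_{j\in J}\lambda_j\ell_j(u)\ \ge\ L+R|\hat g|+(u-u^0)\hat g. \tag{2.6}$$

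*In particular,*

$$R|\hat g|-\mu h(u^0)\le f^0-L. \tag{2.7}$$

*Proof* Since $\ell_j(u^0)<0$ for all $j$, the multiplier rule gives $\lambda_j\ge0$ such that $F:=f+\sum_j\lambda_j\ell_j\ge L$ on $C_R$. Let $v$ minimize $F$ over $C_R$.

The point $u^0\in C$ is interior to the ball defining $C_R$, so the sum rule for subdifferentials applies. It gives a vector $\hat g$ such that $F(u)\ge F(v)+(u-v)\hat g$ on $C$, with $-\hat g$ normal to the ball at $v$. The latter means that $(u^0-v)\hat g=R|\hat g|$, and (2.6) follows. Taking $u=u^0$ gives (2.7). □

## 3 Motivation: column generation

Following [13, Sect. 3], consider a linear program with very many columns, together with its dual:

$$z^*:=\min\ c\lambda,\quad A\lambda+b\ge0,\quad\lambda\in\mathbb R^n_+, \tag{3.1}$$

$$\max\ -ub,\quad uA\le c,\quad u\in\mathbb R^m_+. \tag{3.2}$$

The dual is an instance of (1.1), with $C=\mathbb R^m_+$, $f(u)=ub$ and $h(u)=\max_i(uA_i-c_i)$. Any pricing heuristic returning some column $i$ satisfies (1.4), with $\bar h^k(u)=uA_i-c_i$. If $c>0$, then (1.5) holds for $u^0=0$ and $s=\min_ic_i$.

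### 3.1 Primal recovery

Each $\ell_j$ is a convex combination $\sum_i\alpha^j_i(uA_i-c_i)$. As in [13, Theorem 3.3], we associate with the multipliers of Lemma 2.3 the vector $\hat\lambda\in\mathbb R^n_+$ given by $\hat\lambda_i:=\sum_j\lambda_j\alpha_i^j$.

**Lemma 3.1** *If $R\ge|u^0|$, then $\sum_i\hat\lambda_i=\mu$, $A\hat\lambda+b\ge\hat g$ and $c\hat\lambda\le-L$.*

*Proof* The first relation is clear. The second inequality in (2.6) reads
$$u(A\hat\lambda+b-\hat g)-c\hat\lambda\ \ge\ L+R|\hat g|-u^0\hat g\ \ge\ L\quad\text{for all }u\ge0 .$$
Letting each coordinate of $u$ tend to $+\infty$ gives the second relation, and $u=0$ gives the third. □

Thus the quality of the primal solution is that of the lower bound.

### 3.2 The effect of one bad answer

**Example 3.2** Minimize $\lambda_1+2\lambda_2$ subject to $\lambda_1+\lambda_2\ge1$ and $\lambda\ge0$. Then $f(u)=-u$, $h(u)=\max\{u-1,u-2\}$ and $f^*=-1$.

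Start [13, Algorithm 4.1] with $u^0=0$ and $u^1=2$, and let the oracle return the second column, so that $h^1=0$ and $\eta^1=1$. The first center is $\hat u^1=2$. Objective values of the centers never increase, so no later answer could restore feasibility. In fact, with the initial model $\bar h^1$, the algorithm stops at once with $\lambda=(0,1)$, which costs twice the optimum. □

This outcome is consistent with the accuracy stated in [13]. But a pricing heuristic may fail completely on some calls and be excellent on others, and one would like to profit from the latter.

## 4 The level bundle method with time-outs

The scale of the problem is estimated by

$$\kappa_k:=\max\Big\{1,\frac{M_kD_k}{s}\Big\},\quad M_k:=\max\{|a^j|:j\le k,\ h^j>0\},\quad D_k:=\max_{j\le k}|u^j-u^0|, \tag{4.1}$$

where $M_k:=0$ if no $h^j$ is positive. The counter $\nu$ records the calls made at the current level.

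**Algorithm 4.1** The data are $u^0$, $R>0$, $s>0$, and a number $W>0$ such that $f\ge f^0-W$ on $C_R$.

*Step 0 (Start).* Take the empty bundle and save it. Set $\delta=1$, $K=1$, $\nu=0$, $k=1$.

*Step 1 (Level test).* Set $f_{\rm lev}=f^0-e^{-\delta}W$. If (2.1) holds, declare a **success**: save the bundle, replace $W$ by $e^{-\delta}W$, then replace $\delta$ by $\min\{2\delta,1\}$, set $\nu=0$ and repeat Step 1.

*Step 2 (Trial point).* Obtain $u^k$ from (2.2). Set $W_k=W$, $L_k=f^0-W$, $\delta_k=\delta$.

*Step 3 (Oracle call).* Obtain $(h^k,a^k)$. Compute $\check u^k$ from (2.3) and $\kappa_k$ from (4.1). Add 1 to $\nu$.

*Step 4 (Model).* Update the bundle according to (2.5).

*Step 5 (Step control).*
- If $\kappa_k>K$, declare a **restart**: let $K$ be the least power of 2 not below $\kappa_k$, and set $\delta=1$, $\nu=0$.
- Otherwise, if $\nu\ge k^\theta(K/\delta)^q$, declare a **time-out**: replace $\delta$ by $\delta/2$ and set $\nu=0$.

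*Step 6 (Loop).* Replace $k$ by $k+1$ and return to Step 1. □

We add some comments.

1. One may start with $W=R|b^0|$ for any $b^0\in\partial f(u^0)$.
2. The bundle last saved before call $N$ satisfies the assumption of Lemma 2.3 with $L=L_N$. This defines the *certificate* $(\mu,\hat g)$ of iteration $N$ and, in column generation, the vector $\hat\lambda$.
3. If $f$ and $C$ are polyhedral, (2.2) is a quadratic program, and it has multipliers whenever it is feasible. One may then declare a success exactly when (2.2) is infeasible or its solution lies outside $C_R$. Indeed, the analysis uses only that a success implies (2.1), and that otherwise (2.2) has multipliers and a solution in $C_R$.
4. There is no stopping test, since answers of unknown accuracy cannot confirm that a point is feasible. The estimates below hold at every iteration.

## 5 Convergence

Successes, time-outs and restarts cut the run into *phases*, during which $W$, $\delta$ and $K$ are constant. A phase may contain no call. A phase with step $\delta$ is called a *$\delta$-phase*. The phases sharing one value of $K$ form an *epoch*. We study a single phase first, then an epoch, and finally the whole run.

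**Lemma 5.1** *The following hold for any $s>0$ and any oracle satisfying (1.4).*

1. *Every loop within Step 1 is finite. The sequence $\{L_k\}$ is nondecreasing, and $L_k\le f_R(0)<f^0$.*
2. *The sequences $\{M_k\}$ and $\{\kappa_k\}$ are bounded by constants depending only on $h$, $u^0$, $R$ and $s$. If $h$ is $M$-Lipschitz on $\mathbb R^m$, then $\kappa_k\le\max\{1,MR/s\}$.*

*Proof* Take $v\in C$ with $f(v)<f^0$. Points of the segment $]u^0,v]$ close to $u^0$ are feasible and lie in $C_R$, so $f_R(0)<f^0$. Since $\check h\le h$, (2.1) implies $f_{\rm lev}\le f_R(0)$. Hence $W\ge f^0-f_R(0)>0$ at all times. Within a loop in Step 1, $\delta$ does not decrease and $W$ shrinks geometrically, so the loop ends. This proves (1).

If $h^k>0$ and $a^k\neq0$, apply (1.4) at the point at distance $R$ from $u^k$ in the direction $a^k$. This gives
$$R|a^k|\le\max\{h(u):|u-u^0|\le2R\}.$$
Also, an affine minorant of an $M$-Lipschitz function on $\mathbb R^m$ has slope at most $M$. As $D_k\le R$, (2) follows. □

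### 5.1 Within a phase

**Lemma 5.2** *If the calls $k',\dots,k''$ belong to the same phase, then $\sum_{k=k'}^{k''}\rho_k^2\le2\kappa_{k''}^2$.*

*Proof* Write $M=M_{k''}$ and $D=D_{k''}$, and let $k'\le k<k''$. The level does not change between calls $k$ and $k+1$, so Lemma 2.2 gives
$$|u^{k+1}-u^k|^2\le|u^{k+1}-u^0|^2-|u^k-u^0|^2 .$$
Besides, $\bar h^k(u^{k+1})\le0$, which implies $s\rho_k\le M|u^{k+1}-u^k|$. Summing, we obtain $\sum_{k'\le k<k''}\rho_k^2\le(MD/s)^2$. For the last call, $\bar h^{k''}(u^0)<0$ gives $s\rho_{k''}\le MD$. □

### 5.2 Within an epoch

**Lemma 5.3** *Fix $N\ge1$, a step $\delta$ and an epoch with parameter $K$. Set $\Lambda:=N^\theta K^q$. Consider the $\delta$-phases of this epoch which begin before call $N$, and number them $i=0,1,\dots$ backwards in time.*

1. *In phase $i$ we have $W\ge e^{i\delta/2}W_N$.*
2. *Each of these phases contains at most $2\Lambda\delta^{-q}$ of the first $N$ calls.*
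3. *If $\delta<1$, there are at most $5.2\,N\delta^q/\Lambda$ such phases.*

*Moreover, $\delta_k\to0$ as $k\to\infty$.*

*Proof* If a $\delta$-phase ends with a success, $W$ is multiplied by $e^{-\delta}$. If it ends with a time-out, the step can return to $\delta$ in the same epoch only through a success with step $\delta/2$. In both cases, $W$ is multiplied by at most $e^{-\delta/2}$ before the next $\delta$-phase. Since $W\ge W_N$ in phase 0, (1) follows.

Up to iteration $N$ the budget is at most $\Lambda\delta^{-q}$, and this number is at least 1. This gives (2).

Let $t(\delta)$ be the number of time-outs ending a $\delta$-phase of the epoch, up to iteration $N$. If such a time-out occurs at iteration $k$, the indices $j$ of the $\nu$ calls of its phase satisfy
$$\sum_j j^{-\theta}\ge\nu k^{-\theta}\ge(K/\delta)^q .$$
By (2.4), $\sum_{j=1}^Nj^{-\theta}\le qN^{1-\theta}$. Hence $t(\delta)\le qN\delta^q/\Lambda$.

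For $\delta<1$, a $\delta$-phase follows either a time-out with step $2\delta$ or a success with step $\delta/2$. The epoch starts with step 1, so each passage from $\delta/2$ up to $\delta$ is preceded by its own passage from $\delta$ down to $\delta/2$. The number of $\delta$-phases is therefore at most
$$t(2\delta)+t(\delta)\le(2^q+1)\,qN\delta^q/\Lambda .$$
Since $(2^q+1)q<5.2$, this is (3).

Finally, Lemma 5.1(2) shows that there is a last epoch. Each of its phases is finite, because $\theta<1$. By (1) and Lemma 5.1(1), it has finitely many $\delta$-phases for each $\delta$. Thus $\delta_k\to0$. □

### 5.3 Counting the high points

Given $N$ and $\varepsilon>0$, we say that a call $k\le N$ is *$\varepsilon$-high* if $f(\check u^k)>L_N+\varepsilon W_N$. The next estimate is the core of the analysis. It does not involve the errors at all.

**Proposition 5.4** *Under (1.5), for all $N\ge1$ and $\varepsilon>0$, the number of $\varepsilon$-high calls is less than*
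$$N\Big(\frac{120\,\kappa_N}{\varepsilon\sqrt N}\Big)^{\sqrt2}.$$

*Proof* Since $f(\check u^k)<f^0=L_N+W_N$, we may assume $\varepsilon<1$. Fix an epoch containing some of the first $N$ calls, and use the notation of Lemma 5.3. We claim that

$$\text{the epoch contains at most }190\,\Lambda\varepsilon^{-q}\ \ \varepsilon\text{-high calls}. \tag{5.1}$$

If $K/\varepsilon>\sqrt N$, then $\Lambda\varepsilon^{-q}>N$ and (5.1) is trivial. So assume $K/\varepsilon\le\sqrt N$. By (2.4),

$$K^2/\varepsilon^2=(K/\varepsilon)^{2\theta}(K/\varepsilon)^q\le\Lambda\varepsilon^{-q}. \tag{5.2}$$

Set aside the call that ends the epoch by a restart, if there is one. All other calls of the epoch have $\kappa_k\le K$. By Lemma 5.2, for any $t>0$, each phase contains at most $2K^2/t^2$ such calls with $\rho_k>t$.

Let call $k$ belong to the $\delta$-phase numbered $i$. Lemmas 2.1 and 5.3(1) give
$$f(\check u^k)-L_N\le W_N\big(1-e^{-(\delta+\rho_k-i\delta/2)}\big)\le W_N\,(\delta+\rho_k-i\delta/2).$$
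An $\varepsilon$-high call therefore satisfies

$$\rho_k>\varepsilon+(i-2)\delta/2. \tag{5.3}$$

*Large steps: $\delta>\varepsilon/2$.* Use Lemma 5.3(2) for $i=0,1,2$, and (5.3) for $i\ge3$. The number of $\varepsilon$-high calls in $\delta$-phases is at most
$$6\Lambda\delta^{-q}+\sum_{i\ge3}\frac{8K^2}{(i-2)^2\delta^2}\le6\Lambda\delta^{-q}+13.2\,\frac{K^2}{\delta^2}.$$
Over the dyadic steps $\delta>\varepsilon/2$ we have $\sum\delta^{-p}\le\varepsilon^{-p}\,2^p/(1-2^{-p})$. The factor $2^p/(1-2^{-p})$ is less than $4.27$ for $p=q$, and equals $16/3$ for $p=2$. With (5.2), large steps contribute at most $(26+71)\Lambda\varepsilon^{-q}$.

*Small steps: $\delta\le\varepsilon/2$.* Now (5.3) implies $\rho_k>(\varepsilon+i\delta)/2$, so phase $i$ has at most $8K^2/(\varepsilon+i\delta)^2$ $\varepsilon$-high calls. Let $H(\delta)$ be their total over all $\delta$-phases. Summing over $i$ gives
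$$H(\delta)\le8K^2\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon\delta}\Big)\le\frac{12K^2}{\varepsilon\delta},$$
whereas Lemma 5.3(3) gives
$$H(\delta)\le\frac{42K^2N\delta^q}{\Lambda\varepsilon^2}.$$
Define $\bar\delta$ by $\bar\delta^{\,1+q}=\Lambda\varepsilon/N$. Use the first bound for $\delta\ge\bar\delta$ and the second for $\delta<\bar\delta$. Both sums are geometric, and
$$\sum_{\delta\le\varepsilon/2}H(\delta)\le\Big(24+\frac{42}{1-2^{-q}}\Big)\frac{K^2}{\varepsilon\bar\delta}\le\frac{92K^2}{\varepsilon\bar\delta}.$$
By (2.4), $\bar\delta=(\Lambda\varepsilon/N)^{q-1}$ and $\Lambda^q=N^{q-1}K^2$. Consequently
$$\frac{K^2}{\varepsilon\bar\delta}=K^2N^{q-1}\Lambda^{1-q}\varepsilon^{-q}=\Lambda\varepsilon^{-q}.$$

The call set aside contributes $1\le\Lambda\varepsilon^{-q}$. As $26+71+92+1=190$, (5.1) is proved.

The epochs under consideration have distinct parameters $K$, which are powers of 2 smaller than $2\kappa_N$. Hence $\sum K^q\le4.27\,\kappa_N^q$, and there are at most $812\,N^\theta(\kappa_N/\varepsilon)^q$ $\varepsilon$-high calls altogether. It remains to note that $812<120^q$ and $\theta=1-q/2$. □

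### 5.4 Synthesis

For integers $1\le G\le N$, put

$$\varepsilon(N,G):=\frac{120\,\kappa_N}{\sqrt N}\Big(\frac NG\Big)^{1/\sqrt2}=120\,\kappa_N\Big(\frac{N^\theta}{G}\Big)^{1/\sqrt2}. \tag{5.4}$$

Let $\bar u^N$ be the average of $\check u^1,\dots,\check u^N$, and let $\hat u^N=\check u^{k(N)}$ be one of these points with the least objective value. Recall that $\kappa_N$ is bounded (Lemma 5.1) and that $W_N=f^0-L_N$ is nonincreasing.

**Theorem 5.5** *Assume (1.5), and run Algorithm 4.1 with any oracle satisfying (1.4).*

1. *Let $1\le G\le N$ and $\eta\ge0$. Suppose that at least $G$ of the first $N$ calls have $\eta^k\le\eta$, or merely $h(\check u^k)\le\eta$. Then*
$$f_R(\eta)-\varepsilon(N,G)\,W_N\le L_N\le f_R(0). \tag{5.5}$$
2. *For every $N$,*
$$f(\hat u^N)\le L_N+\frac{120\,\kappa_NW_N}{\sqrt N},\qquad h(\hat u^N)\le\eta^{k(N)},$$
$$f(\bar u^N)\le L_N+\frac{410\,\kappa_NW_N}{\sqrt N},\qquad h(\bar u^N)\le\frac1N\sum_{k=1}^N\eta^k .$$
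3. *If Step 4 keeps every $\bar h^k$ and $\eta:=\liminf\eta^k$ is finite, then $\lim L_N\ge f_R(\eta)$.*

*Proof* By Proposition 5.4, fewer than $G$ calls are $\varepsilon(N,G)$-high. So some call with $h(\check u^k)\le\eta$ is not, and
$$f_R(\eta)\le f(\check u^k)\le L_N+\varepsilon(N,G)W_N .$$
Together with Lemmas 2.1 and 5.1(1), this gives (1).

Let $\varepsilon_1:=\varepsilon(N,N)$. Fewer than $N$ calls are $\varepsilon_1$-high, which bounds $f(\hat u^N)$. For the average, convexity and Proposition 5.4 give
$$\frac{f(\bar u^N)-L_N}{W_N}\le\frac1N\int_0^\infty\#\{\varepsilon\text{-high calls}\}\,d\varepsilon\le\int_0^\infty\min\{1,(\varepsilon_1/\varepsilon)^q\}\,d\varepsilon=(2+\sqrt2)\,\varepsilon_1 .$$
The bounds on $h$ follow from Lemma 2.1 and convexity. This proves (2).

For (3) we use the compactness argument of the cutting-plane method [10]. Choose $k_1<k_2<\cdots$ such that $\eta^{k_j}\to\eta$ and $u^{k_j}\to u^\infty\in C_R$. Since $\bar h^{k_j}(u^{k_{j+1}})\le0$,
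$$\max\{h^{k_j},0\}\le\big(\sup_kM_k\big)\,|u^{k_{j+1}}-u^{k_j}|\to0 .$$
Hence $h(u^\infty)\le\eta$. Also $f(u^k)\le f^0-e^{-\delta_k}W_k$ and $\delta_k\to0$, so $f_R(\eta)\le f(u^\infty)\le\lim L_N$. □

**Remark 5.6** The left inequality in (5.5) can be written in relative form:

$$\big(1-\varepsilon(N,G)\big)\,W_N\le f^0-f_R(\eta). \tag{5.6}$$

The term $f_R(\eta)$ cannot be improved. Indeed, an exact oracle for $h-\eta$ is an oracle for $h$ with all errors equal to $\eta$, and its answers cannot certify more than $f_R(\eta)$. □

### 5.5 Unknown radius and slack

We now drop (1.5) and the fixed radius. The *staged method* starts with $R=1$. For $j=1,2,\dots$, stage $j$ runs Algorithm 4.1 afresh for $N=2^j$ calls, with the current $R$ and with $s=1/R$. If $\kappa_N\le j$, the stage is *accepted*: its results are output, and $R$ is then increased by 1.

The outputs of an accepted stage $j$ are denoted by $L^{(j)}$, $W^{(j)}$, $\bar u^{(j)}$, $\hat u^{(j)}$, $\mu^{(j)}$ and $\hat g^{(j)}$. Their limits are taken over all accepted stages. Set
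$$\hat\delta^{(j)}:=f(\bar u^{(j)})-L^{(j)}+u^0\hat g^{(j)} .$$
Then (2.6) gives the optimality estimate used in [13, (2.16)]:
$$f(u)\ge f(\bar u^{(j)})-\hat\delta^{(j)}+u\hat g^{(j)}\quad\text{for all }u\text{ feasible in (1.1)}.$$

Two error levels, possibly infinite, appear in the result:

- $\eta_{\rm av}$ is the upper limit, as $j\to\infty$, of the mean error in stage $j$;
- $\eta_{\rm low}$ is the infimum of those $\eta$ such that, for all large $j$, at least $2^{0.3j}$ of the $2^j$ calls of stage $j$ have error at most $\eta$.

Markov's inequality gives $\eta_{\rm low}\le\eta_{\rm av}$, and clearly $\eta_{\rm av}\le\limsup\eta^k$. Both levels can vanish for unbounded error sequences.

**Theorem 5.7** *Under (1.2) and (1.4), infinitely many stages are accepted, and the following hold.*

1. *We have $\limsup f(\bar u^{(j)})\le f^*$ and $\limsup h(\bar u^{(j)})\le\eta_{\rm av}$. Likewise $\limsup f(\hat u^{(j)})\le f^*$, and for large $j$, $h(\hat u^{(j)})$ is at most the error of the call which produced $\hat u^{(j)}$.*
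2. *If $f^*$ and $\eta_{\rm low}$ are finite, then*
$$f^*-\mu^*\eta_{\rm low}\le\liminf L^{(j)}\le\limsup L^{(j)}\le f^* .$$
3. *In the same case, $\hat g^{(j)}\to0$, $\limsup\hat\delta^{(j)}\le0$ and*
$$\limsup\mu^{(j)}\le\frac{f^0-\liminf L^{(j)}}{-h(u^0)}<+\infty .$$

*Proof* While $R$ is fixed, Lemma 5.1(2) bounds $\kappa_N$ independently of the stage, so some stage is accepted. Hence infinitely many are, and $R\to\infty$. It follows that (1.5) holds from some stage on, and that $f_R(0)\downarrow f^*$. We consider only such late accepted stages.

Put $\varepsilon_j:=410\,j\,2^{-j/2}\to0$. Once $\varepsilon_j<1$, Theorem 5.5(2) and Lemma 5.1(1) give
$$f(\bar u^{(j)})\le f^0-(1-\varepsilon_j)W^{(j)}\le f^0-(1-\varepsilon_j)\big(f^0-f_R(0)\big),$$
and the same holds for $\hat u^{(j)}$. The right-hand side tends to $f^*$, even if $f^*=-\infty$. The bounds on $h$ come from Theorem 5.5(2), so (1) holds.

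Let $\eta>\eta_{\rm low}$. For large $j$, (5.6) applies with $N=2^j$ and $G=\lceil2^{0.3j}\rceil$. Because $\kappa_N\le j$ and $\theta<0.3$, (5.4) shows that $\varepsilon(N,G)\to0$. With (1.3) we obtain
$$\limsup W^{(j)}\le f^0-f^*+\mu^*\eta .$$
Letting $\eta\downarrow\eta_{\rm low}$ and recalling that $L^{(j)}\le f_R(0)$, we get (2).

In particular, $W^{(j)}$ is bounded. Then (2.7) gives $|\hat g^{(j)}|\le W^{(j)}/R\to0$, as well as the bound on $\mu^{(j)}$. Finally, $\hat\delta^{(j)}\le\varepsilon_jW^{(j)}+|u^0|\,|\hat g^{(j)}|\to0$. □

## 6 Convergence in the primal

We return to (3.1)–(3.2), with an oracle that answers columns. The vector $\hat\lambda$ is built from the certificate as in Sect. 3.1.

**Theorem 6.1** *Let (3.1) be feasible and let (1.2) hold for (3.2), so that $z^*=-f^*$ is finite.*

1. *Assume (1.5), $R\ge|u^0|$, and $R\ge2|u^*-u^0|$ for some solution $u^*$ of (3.2). Suppose that $G\ge1$ of the first $N$ calls of Algorithm 4.1 have error at most $\eta$, and put $E:=\mu^*\eta+\varepsilon(N,G)W_N$. Then, at iteration $N$,*
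$$c\hat\lambda\le z^*+E,\qquad A\hat\lambda+b\ge\hat g,\qquad|\hat g|\le2E/R .$$
2. *For the staged method, assume only that $\eta_{\rm low}$ is finite. Then the output sequence $\{\hat\lambda^{(j)}\}$ is bounded, and its distance to the set*
$$\{\lambda\in\mathbb R^n_+:\ A\lambda+b\ge0,\ c\lambda\le z^*+\mu^*\eta_{\rm low}\}$$
*tends to zero.*

*Proof* By (5.5) and (1.3), $L_N\ge f^*-E$. Lemma 3.1 then gives the first two inequalities of (1). Taking $u=u^*$ in (2.6) yields $f^*\ge L_N+R|\hat g|/2$, which gives the third.

In (2), Lemma 3.1 applies to all late accepted stages. By Theorem 5.7(3), $\sum_i\hat\lambda^{(j)}_i=\mu^{(j)}$ is bounded. By Theorem 5.7(2) and (3), every cluster point lies in the stated set. A bounded sequence with this property converges to the set in distance. □

For the cutting-stock problem, exact feasibility is obtained at every iteration. Here $c$ is the vector of ones, $-b=d\ge0$ is a nonzero demand vector, and the columns $A_i$ are the cut patterns, which include the unit vectors. Dual feasible points thus lie in $[0,1]^m$. We run Algorithm 4.1 with $C=[0,1]^m$, $u^0=0$, $s=1$ and $R=\sqrt m$, so that $\kappa_N\le\sqrt m\max_i|A_i|$.

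**Corollary 6.2** *In this setting, suppose that $G\ge 1$ of the first $N$ calls return a pattern with $(1+\eta)\,u^ka^k\ge\max_iu^kA_i$, where $\eta\ge0$, and that $\varepsilon(N,G)<1$. Then completing $\hat\lambda$ by single-item patterns gives a feasible solution of (3.1) with cost at most*
$$\frac{1+\eta}{1-\varepsilon(N,G)}\,z^* .$$

*Proof* Here $\check u^k=u^k/\max\{1,u^ka^k\}$, so $h(\check u^k)\le\eta$ for these $G$ calls. Positive homogeneity gives $f_R(\eta)\ge-(1+\eta)z^*$. By (5.6), $W_N$ is at most the stated cost.

By (2.6), $u(A\hat\lambda-d)-c\hat\lambda\ge-W_N$ on $[0,1]^m$. Minimizing over $u$ gives
$$c\hat\lambda+\sum_{l=1}^m\max\{(d-A\hat\lambda)_l,0\}\le W_N ,$$
and the left-hand side is the cost of the completed solution. □

## 7 Optimality of the exponent

One might hope for a remainder $O(G^{-1/2})$ in (1.6), that is, for the exponent $1/2$, as if the inaccurate calls had never been made. We show that $1/\sqrt2$ is the correct value.

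### 7.1 The test problems

Fix $M\ge1$ and $N$. Let $u=(z,x)\in\mathbb R\times\mathbb R^{3N}$, let $X$ be the unit ball of $\mathbb R^{3N}$, and take
$$C=[0,2]\times X,\qquad f(u)=-z,\qquad u^0=0,\qquad s=\tfrac12 .$$
Let $\mathcal H$ be the class of functions $h(z,x)=z-1+\psi(x)$, where $\psi$ is a maximum of finitely many affine functions with slopes of norm at most $2M$, $\psi\ge0$ on $X$, and $\psi(0)\le\frac12$. For these problems $f^*=\min_X\psi-1$, and (1.3) holds with $\mu^*=1$.

Run Algorithm 4.1 with $R=\sqrt5$ and initial $W=2$. Then $\kappa_N\le10M$, and Theorem 5.5 gives

$$f^*-\eta-L_N\le\frac{2400\,M}{\sqrt N}\Big(\frac NG\Big)^{1/\sqrt2} \tag{7.1}$$

whenever $G$ calls have error at most $\eta$.

By a *certifying method* we mean a deterministic rule that makes $N$ oracle calls in $C$ and outputs a number $L$, with $L\le f^*$ for every $h\in\mathcal H$ and all answers satisfying (1.4). Its memory and computing time are unrestricted.

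### 7.2 The lower bound

**Theorem 7.1** *Let $P\ge1$ be an integer and $N\ge8M^2P^{2+\sqrt2}$. For every certifying method there exist $h\in\mathcal H$, answers satisfying (1.4), a number $\eta$ and an integer $G$ with*
$$0<\eta\le\frac{MP^{1+1/\sqrt2}}{\sqrt N},\qquad\frac{N}{4P^{1+\sqrt2}}\le G\le\frac N{2P},$$
*such that at least $G$ calls have error at most $\eta$, and*
$$f^*-\eta-L\ \ge\ \frac{M}{110\sqrt N}\Big(\frac NG\Big)^{1/\sqrt2}.$$

*Proof* We build a resisting oracle with fresh orthogonal directions, in the manner of [16]. Set
$$T:=\Big\lfloor\frac N{2P^{2+q}}\Big\rfloor,\qquad B:=\Big\lfloor\frac N{2P}\Big\rfloor,\qquad\eta:=\frac M{2\sqrt T},\qquad\gamma:=\frac\eta{8P}.$$
Then $T\ge N/(4P^{2+q})\ge2M^2$ and $B\ge N/(4P)$. Hence $\eta<2/5$ and

$$\frac{MP^{1+1/q}}{\sqrt{2N}}\le\eta\le\frac{MP^{1+1/q}}{\sqrt N}. \tag{7.2}$$

*The oracle.* Fix orthonormal vectors $e_1,\dots,e_P\in\mathbb R^{3N}$. The oracle builds a list of affine functions of $x$, called *pieces*, in rounds $j=1,\dots,P$. Round $j$ opens with the creation of the *floor piece*
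$$x\mapsto\gamma\,(j-xe_j).$$
A query $(z^k,x^k)$ made in round $j$ is *shallow* if $x^ke_j\le\frac12$, and *deep* otherwise. At a deep query the oracle creates the *deep piece*
$$x\mapsto j\gamma+\eta\big(xe_j-\tfrac14\big)+M\,xv .$$
Here $v$ is a unit vector orthogonal to $e_1,\dots,e_P$, to the earlier vectors $v$, and to $x^1,\dots,x^k$. It exists because these are fewer than $3N$ vectors.

For either kind of query, the oracle then selects an existing piece $p$ with the largest value at $x^k$, and answers with $\bar h^k(z,x)=z-1+p(x)$. Put $y_k:=p(x^k)$.

A round is completed by its $T$th deep query. The construction halts in one of two ways:

- (a) the current round has received $B$ shallow queries;
- (b) round $P$ is completed.

This takes at most $P(T+B)\le N$ calls. Any remaining calls are answered in the same way from the existing pieces, no new piece being created. Let $r$ be the last round, and let $L$ be the output of the method.

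*A first instance.* Let $\psi_1$ be the maximum of all pieces. The first floor piece is nonnegative on $X$, all slopes have norm at most $2M$, and $\psi_1(0)\le P\gamma<\frac12$. So $\psi_1$ defines a member of $\mathcal H$, for which all the answers satisfy (1.4).

Consider the point
$$\bar x:=\frac45\,e_r-\frac3{5\sqrt T}\sum v\ \in X,$$
where the sum runs over the at most $T$ vectors $v$ of round $r$. At $\bar x$:

- the floor piece of round $r$ equals $\gamma(r-\frac45)$;
- every piece of an earlier round is at most $\gamma(r-1)$;
- every deep piece of round $r$ equals $r\gamma+\frac{11}{20}\eta-\frac65\eta\le\gamma(r-1)$.

Since $L$ must be a valid bound for this instance,

$$L\le\gamma\big(r-\tfrac45\big)-1. \tag{7.3}$$

*A second instance.* In case (a), mark the $G:=B$ shallow queries of round $r$, and set $\tau:=\gamma(r-\frac12)$. In case (b), mark the $G:=PT$ deep queries, and set $\tau:=\eta/4$. In both cases $G$ lies in the announced range and $0<\tau\le\eta/4$. Every marked query has $y_k\ge\tau$: this follows from the floor piece in case (a), and from the newly created deep piece in case (b).

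Let $\psi_2:=\max\{\psi_1,\tau+\eta\}$. Since $\tau+\eta\le5\eta/4<\frac12$, it defines a function $h\in\mathcal H$. The same answers satisfy (1.4) for this $h$, so the method makes the same queries and outputs the same $L$.

Consider a marked query $x^k$. The pieces existing when it was answered are at most $y_k$ there. Later floor pieces are at most $\gamma(P+1)\le\eta$. Later deep pieces are at most $P\gamma+\frac34\eta\le\eta$, because their vectors $v$ are orthogonal to $x^k$. As $y_k\ge\tau>0$, we obtain $\psi_2(x^k)\le y_k+\eta$. Thus all $G$ marked calls have error at most $\eta$.

*The gap.* For the second instance $f^*\ge\tau+\eta-1$, so (7.3) gives
$$f^*-\eta-L\ge\tau-\gamma\big(r-\tfrac45\big).$$

In case (a), the right-hand side equals $3\eta/(80P)$, while $(N/G)^{1/q}\le(4P)^{1/q}=2^qP^{1/q}$.

In case (b), it is at least $\eta/8$, while $(N/G)^{1/q}\le(4P^{1+q})^{1/q}=2^qP^{1+1/q}$.

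By (7.2), in both cases
$$f^*-\eta-L\ge\frac{3}{80\sqrt2\;2^q}\cdot\frac M{\sqrt N}\Big(\frac NG\Big)^{1/q},$$
and the numerical factor exceeds $1/110$. □

In this theorem $N/G\ge2P$, and $P$ is arbitrary. Hence (7.1) cannot hold for all $N$, $\eta$ and $G$ with an exponent below $1/\sqrt2$, whatever constant replaces 2400. For fixed $P$, the obstruction occurs with $G/N$ bounded away from zero and with $\eta\to0$ as $N\to\infty$.

The proof uses that one method must serve two values of $G$, and that $\eta$ enters the guarantee with its exact coefficient $\mu^*$. It does not cover randomized methods, fixed dimension, a value of $G$ known in advance, or guarantees required for $\eta=0$ only.
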